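# Sampled Energy Aggregation for Federated Learning in Massive MIMO Systems: Without CSI, the Speedup Saturates at Antennas Times Slots

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far federated learning (FL) can be accelerated by adding clients when an $M$-antenna base station listens for $n$ slots per round and neither side is given uplink channel state information (CSI). The convergence bound of random orthogonalization stops improving once the number of clients $K$ exceeds $M$. We propose *sampled energy aggregation*, which removes this barrier. For strongly convex losses in dimension $d$ and $n\ge d$, its speedup is at least of order $M\min\{d,\ln(1+K/M)\}$, and it approaches $nM$ as $K$ grows. The downlink SNR grows linearly with the round index rather than quadratically. We also prove a converse for all encoders, receivers and transmit powers, assuming that clients keep no state between rounds. It shows that $nM$ is the true ceiling, up to an absolute constant for all parameters and up to a factor $1+o(1)$ as $M,d\to\infty$. For large arrays and client populations, the optimal speedup is $(1+o(1))\,nM\,(1-(M/K)^{2/d})$.

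## I. Introduction

A main attraction of federated learning (FL) [2] is that averaging the updates of $K$ clients divides the stochastic error by $K$. Over-the-air computation (AirComp) [3] forms this average with a bandwidth that does not grow with $K$, but it normally needs channel state information (CSI) at the transmitters.

Wei, Shen, Yang and Poor [1] avoid this requirement with *random orthogonalization*. A base station (BS) with $M$ antennas projects its received signal onto the sum of the channels, which it learns from one common pilot. Theorem 1 of [1] gives an $\mathcal O(1/T)$ rate after $T$ rounds, with a constant that is explicit in $K$ and $M$.

That theorem has three limitations. First, its constant contains a term of order $H^2/M$, where $H$ bounds the stochastic gradients. The speedup therefore saturates at order $M$, and [1] advises against adding clients when $K\gg M$. Second, there is no converse to say whether this saturation comes from the channel or from the design. Third, it assumes uniformly bounded gradients and a downlink signal-to-noise ratio (SNR) of order $t^2$ in round $t$.

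This paper addresses all three. Our clients express their gradients as nonnegative combinations of a large codebook. The BS measures the total weight of only $n$ sampled codewords per round and predicts the other weights from earlier rounds. This raises the ceiling from order $M$ to $nM$, a gain of order $d$ at the bandwidth of [1]. We then bound the Fisher information of the non-coherent uplink for arbitrary encoders, and show that no design with stateless clients has an essentially higher ceiling.

Section II reviews earlier work and Section III gives the model. Section IV describes the design, Section V states the results, and Section VI concludes. The main proofs are in the appendices.

## II. Related Works

**Blind aggregation with antenna arrays.** Amiri et al. [4] introduced blind FL with sum-channel combining. Their bound, that of [1], and the recent bound of Elshazly and Arafa [5] all keep an interference term of order $1/M$ as $K$ grows. Qiao et al. [6] instead quantize the updates and estimate codeword counts.

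**Non-coherent AirComp.** Computation from received energy with random phases appears in Goldenbaum and Stańczak [7]. Michelusi [8] transmits convex-combination weights as energies. Dahl, Chen and Larsson [9] compute the variances of coordinate-wise mappings, and Wen et al. [10] add error feedback at the clients. The normalized errors in [9], [10] also retain a floor as $K\to\infty$. We use this energy mechanism together with the convex-hull codebooks of vqSGD [11] and a control variate of the kind used in SEGA [12]. Anandkumar, Tong and Swami [13] observed that fading with low coherence favors a limited number of simultaneous transmitters.

**Noisy downlinks.** The $t^2$ schedule comes from Wei and Shen [14]. Upadhyay and Hashemi [15] study SNR control for non-convex losses.

**Lower bounds.** We follow Barnes, Han and Özgür [16] in combining Fisher information with the van Trees inequality [17]. Lee, Barnes and Özgür [18] apply this method to the Gaussian multiple-access channel without fading. Our fading argument borrows the leverage-score sampling idea of Cohen et al. [19], a likelihood-ratio calculation familiar from spiked covariance testing [20], and a matrix Laplace bound [21]. Lemma 3 plays a role similar to the matrix hypercontractive inequality of [22].

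To our knowledge, neither the ceiling $nM$ nor a matching converse for arbitrary encoders appears in the literature.

## III. System Model

### A. FL Model

A BS and $N$ clients minimize $f=\frac1N\sum_{k=1}^N f_k$ over $\mathbb R^d$. The minimizer is $w^*$ and the minimum is $f^*$. Each round has four steps.

1. **Downlink communication.** The BS selects $K$ clients uniformly without replacement, relabeled $1,\dots,K$, and broadcasts to them.
2. **Local computation.** Client $k$ draws a fresh independent sample $\xi$, consisting of its mini-batches for the round. It may evaluate the stochastic gradient $g_k(\cdot\,;\xi)$ at any points.
3. **Uplink communication.** The selected clients transmit simultaneously.
4. **Server aggregation.** The BS updates its model using everything it has received so far.

As in [1], [2], clients are *stateless*. They know the protocol and the round index, but retain nothing from earlier rounds.

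### B. Communication Model

Client $k$ sends $x_k\in\mathbb C^n$ with $\mathbb E\|x_k\|^2\le n$. Pilots count toward the $n$ slots, so random orthogonalization has $n=d+1$. We use the Rayleigh block fading uplink of [1], multiplied by $\sqrt M$. Antenna $m$ receives
$$y_m=\sum_{k=1}^K h_{mk}x_k+n_m,\qquad h_{mk}\sim\mathcal{CN}(0,1),\quad n_m\sim\mathcal{CN}(0,\rho^{-1}I),$$
where $\rho$ is the uplink SNR. Fading and noise are independent across antennas, clients and rounds, and nobody is told $h_{mk}$. Given the inputs, $Y=(y_1,\dots,y_M)$ consists of independent samples from $\mathcal{CN}(0,\Sigma)$, with
$$\Sigma=\rho^{-1}I+\sum_{k=1}^K x_kx_k^H. \tag{1}$$

In the downlink, the BS sends $x^{\sf DL}\in\mathbb C^d$ with $\|x^{\sf DL}\|^2\le d$ through a fixed unit-norm precoder. Client $k$ receives $\sqrt{{\sf SNR}_{\sf DL}}\,\gamma_kx^{\sf DL}$ plus independent $\mathcal{CN}(0,I)$ noise. The gains $\gamma_k\sim\mathcal{CN}(0,1/M)$ are independent. Each client knows its own scalar gain, as in the enhanced downlink of [1]. The two links use independent fading blocks, so the downlink reveals no uplink CSI.

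Throughout, we write
$$\psi(x)=1-x^{-2/d},\qquad x\ge1 .$$

## IV. Sampled Energy Aggregation

Call $q$ unit vectors in $\mathbb R^b$ a *$\tau$-covering* if every unit vector has inner product at least $\tau>0$ with one of them. Their convex hull has support function at least $\tau$, so it contains the ball of radius $\tau$. Hence every $u\in\mathbb R^b$ is a nonnegative combination of them with total weight $\|u\|/\tau$. A triangulation of the hull makes the choice of weights measurable.

Split the $d$ coordinates into $\lceil d/b\rceil$ groups, padding the last with zeros, and use the covering in each group. Put
$$Q=q\lceil d/b\rceil,\qquad \kappa=\lceil d/b\rceil/\tau^2 .$$
We obtain codewords $v_1,\dots,v_Q\in\mathbb R^d$ of norm at most one, and a map $e:\mathbb R^d\to\mathbb R_+^Q$ with
$$\sum_a e_a(g)v_a=g,\qquad \|e(g)\|_1^2\le\kappa\|g\|^2,\qquad Q\|e(g)\|^2\le q\kappa\|g\|^2. \tag{2}$$

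### A. Uplink Communication Design

Fix an integer $\nu\ge2$. The BS holds a prediction $c\in\mathbb R_+^Q$ of the mean weights, and all parties know a scale $\alpha>0$.

**(U1) Slot assignment.** The BS chooses a probability vector $\pi$ whose entries are positive multiples of $1/(\nu Q)$ and satisfy
$$\pi_a\|c\|_1\ge(1-1/\nu)c_a .$$
For $c\ne0$, it suffices to give index $a$ at least $1+\lfloor(\nu-1)Qc_a/\|c\|_1\rfloor$ of the $\nu Q$ units. The BS draws $a_1,\dots,a_n$ independently from $\pi$ and announces the list $(a_i,\pi_{a_i})_{i\le n}$ in the downlink.

**(U2) Energy transmission.** A client with stochastic gradient $g_k$ transmits in slot $i$ with an independent uniform phase and energy
$$|x_{ki}|^2=\frac{e_{a_i}(g_k)}{\alpha\pi_{a_i}}.$$

**(U3) Receiver computation.** With $\mathbf 1_a$ denoting a standard basis vector, the BS forms
$$U_i=\frac\alpha K\Big(\frac1M\sum_m|y_{mi}|^2-\frac1\rho\Big),\qquad z=c+\frac1n\sum_i\Big(U_i-\frac{c_{a_i}}{\pi_{a_i}}\Big)\mathbf 1_{a_i},\qquad \hat g=\sum_a z_av_a .$$

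### B. Downlink Communication Design

The model $w$ is kept in the ball $\mathcal W=\{w:\|w\|\le R\}$.

**(D1) Model and list broadcast.** There are finitely many possible lists. Map them injectively to a fixed constellation in $[-1,1]^d$. The BS sends $\sqrt{d/2}\,w/R$ on the real axis, and the constellation point divided by $\sqrt2$ on the imaginary axis.

**(D2) Client computation.** Client $k$ divides by $\sqrt{{\sf SNR}_{\sf DL}}\,\gamma_k$. It decodes the nearest list from the imaginary part. It rescales the real part and projects it onto $\mathcal W$ to get $\hat w_k$. It then computes $g_k=g_k(\hat w_k;\xi)$.

### C. Model Update

The constants $\mu,L,\sigma$ are those of Assumptions 1 and 2 below. Fix $\lambda\ge1$, and put $\bar c=\sqrt\kappa(\sigma+2LR)$ and $w_1=0$. Epoch $j=1,2,\dots$ has $j$ rounds, all of which use the model $w_j$ and
$${\sf SNR}_{\sf DL}=\lambda j^2/4,\qquad \alpha=\min\{\nu Q\bar c,\ \sqrt\kappa\,\sigma+C_0/j\}.$$
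The constant $C_0$ is fixed in Appendix C. Every round $t$ of epoch $j$ has $t\ge j^2/4$, so ${\sf SNR}_{\sf DL}\le\lambda t$.

The prediction $c$ is zero in the first round of an epoch. Afterwards it is the average of that epoch's earlier vectors $z$, clipped entrywise to $[0,\bar c]$. At the end of the epoch, the BS averages its $j$ estimates $\hat g$ into $G_j$ and sets
$$w_{j+1}=\Pi_{\mathcal W}(w_j-\eta_jG_j),\qquad \eta_j=\frac{2}{\mu(j+1)} .$$

**Remark 1.** The fading error of a slot is proportional to the energy in it, so the relevant cost is $\|e(g)\|_1^2$. Coordinate codewords can make this as large as $d\|g\|^2$, whereas a fine covering brings it close to $\|g\|^2$. A finer covering leaves fewer clients active in each slot. Additional clients help because they allow a finer covering.

## V. Performance Analyses

We first bound what one uplink round can reveal, and then turn to convergence. Put
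$$x_0=nd^3(1+K/M),\qquad \Lambda=n\big(\sqrt M+M/d\big).$$

### A. Cramér–Rao Lower Bounds

Call a random vector in $\mathbb R^d$ *admissible* if it has mean zero, lies in the unit ball, and has density at most twice the uniform density on that ball. For a random vector $F$, write $\operatorname{Var}F=\mathbb E\|F-\mathbb EF\|^2$.

**Proposition 1 (Information in one round).** *Let $(s_k,x_k)$, $k\le K$, be independent pairs with $s_k$ admissible and $x_k\in\mathbb C^n$ arbitrary. Let $Y$ be the uplink output and $S=\sum_ks_k$.*

*(a) For every $\varepsilon\in(0,1/4]$,*
$$\mathbb E\big\|\mathbb E[S\mid Y]\big\|^2\le J_\varepsilon\triangleq\Big[(1+7\varepsilon)\sqrt{nM\psi(x_0)}+\frac8\varepsilon\sqrt\Lambda\Big]^2 .$$

*(b) Suppose the pairs are identically distributed, $K\ge2$ and $\mathbb E\|x_k\|^2<\infty$. Let $F\in\mathbb R^d$ be an affine function of the sample covariance $\frac1M\sum_my_my_m^H$. Then*
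$$|\mathbb E\langle F,S\rangle|\le\sqrt{nM\operatorname{Var}F}\,\Big(\sqrt{\tfrac K{K-1}\psi(x_0)}+\frac4d\Big).$$

*Proof.* See Appendix D. ∎

When the $s_k$ are the scores of the clients' samples, $\mathbb E[S\mid Y]$ is the score of $Y$. Part (a) then bounds the trace of the Fisher information matrix, with no power constraint. We apply it to the family
$$g_k(w;\xi)=\mu w-\sigma'\xi,\qquad p_\theta(\xi)\propto e^{\langle\theta,\xi\rangle}\mathbf 1\{\|\xi\|\le1\}. \tag{3}$$

Part (b) removes $\Lambda$ for a class of receivers that includes sum-channel combining and energy detection. It extends to shared randomness by conditioning and Jensen's inequality. To read it as a variance bound, take $\sigma'^2=\sigma^2(d+2)/d$, so that the gradient variance at $\theta=0$ is $\sigma^2$. If $F$ is unbiased for the mean gradient, differentiating at $\theta=0$ gives $|\mathbb E\langle F,S\rangle|^2=\sigma^2d/(d+2)$. Hence, uniformly in $M$,
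$$\operatorname{Var}F\ge(1-o(1))\frac{\sigma^2}{nM\psi(x_0)}\qquad\text{as }d,K\to\infty. \tag{4}$$

### B. ML Model Convergence Analysis

**Assumption 1 (Smoothness and strong convexity).** The global loss $f$ is $L$-smooth and $\mu$-strongly convex, and $\|w^*\|\le R$ for a known $R>0$.

**Assumption 2 (Unbiased gradients with controlled growth).** There is $\sigma>0$ such that, for all $w\in\mathcal W$,
$$\mathbb Eg_k(w;\xi)=\nabla f_k(w),\qquad \frac1N\sum_{k=1}^N\mathbb E\|g_k(w;\xi)\|^2\le(\sigma+L\|w-w^*\|)^2 .$$

The radius $R$ replaces the model normalization of [1]. The uniform gradient bound of [1] implies Assumption 2 with $\sigma=H$, but it is not needed. The other assumptions of [1] already allow $\sigma^2=\frac1N\sum_kH_k^2+2L\Gamma$, where $H_k^2$ bounds the local variance and $\Gamma=f^*-\frac1N\sum_k\min f_k$.

**Theorem 1 (Convergence of sampled energy aggregation).** *Under Assumptions 1 and 2, the design of Section IV meets the power constraints and uses ${\sf SNR}_{\sf DL}\le\lambda t$ in round $t$. For every $T\ge1$, the model $w^{(T)}$ held after $T$ rounds satisfies*
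$$\frac2L\big(\mathbb Ef(w^{(T)})-f^*\big)\le\mathbb E\|w^{(T)}-w^*\|^2\le\frac1T\Big[\frac{\sigma^2B}{\mu^2}+C\lambda^{-1/2}+CT^{-1/4}\Big],$$
*where*
$$B\triangleq\frac2K+\frac{2\nu q\kappa}{nK}+\frac{\nu}{\nu-1}\cdot\frac{\kappa}{nM}\Big(1+\frac1{K\rho}\Big)^2 . \tag{5}$$
*The constant $C$ depends only on $K,M,n,d,\rho,\mu,L,\sigma,R$ and the design parameters $b,q,\tau,\nu$.*

*Proof.* See Appendix C. ∎

The first term of $B$ is the usual averaging gain. The second comes from the limited number of clients active in a slot. The third is the effect of interference and noise, and it decreases as the covering becomes finer. The downlink contributes $C\lambda^{-1/2}$, which a large fixed $\lambda$ makes an arbitrarily small fraction of the leading term.

Say that a *speedup* $K'$ is achievable if some protocol in the model of Section III, with any downlink power, satisfies
$$\limsup_{T\to\infty}\ T\,\sup\mathbb E\|w^{(T)}-w^*\|^2\le\frac{\sigma^2}{\mu^2K'} .$$
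The supremum is over tasks satisfying Assumptions 1 and 2. Let $K^\star$ be the supremum of the achievable speedups. Letting $\lambda\to\infty$ in Theorem 1 gives $K^\star\ge1/B$.

**Theorem 2 (Converse for all protocols).** *For every $\varepsilon\in(0,1/4]$,*
$$K^\star\le\min\{K,\ (1+2/d)J_\varepsilon\}.$$
*This remains true with unlimited uplink power and an error-free downlink of unlimited capacity.*

*Proof.* See Appendix E. ∎

Together, the two theorems relate the speedup to the numbers of clients, antennas and slots.

**Corollary 3 (Scalability).** *There are absolute constants $c_1,c_2>0$ for which the following hold, with any $N\ge K$.*

*(a) Ceiling. For all $M,n,d$ and $\rho$,*
$$nM\le\sup_KK^\star\le nM\Big[1+c_2\big(M^{-1/2}+d^{-1}\big)^{1/4}\Big].$$

*(b) Growth. If $d\le n\le2d$ and $K\rho\ge1$, then*
$$c_1M\min\{d,\ln(1+\tfrac KM)\}\le K^\star\le c_2\Big[M\min\{d,\ln(1+\tfrac KM)\}+M\ln(2d)+d\sqrt M\Big].$$

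*(c) Exact law. Let $d\to\infty$ with $d\le n\le2d$, $K\rho\to\infty$, $\ln(K/M)/\ln d\to\infty$ and $\sqrt M\,\psi(K/M)\to\infty$. The last condition follows from the others when $M\ge d^2$. Then*
$$K^\star=(1+o(1))\,nM\Big(1-(M/K)^{2/d}\Big).$$

*Proof.* (a) Take $b=d$. As $K\to\infty$, (5) tends to $\nu/((\nu-1)\tau^2nM)$. By compactness, finite $\tau$-coverings exist for every $\tau<1$. Let $\tau\to1$ and $\nu\to\infty$. For the upper bound, use $\psi\le1$ and $\varepsilon=\min\{1/4,(M^{-1/2}+d^{-1})^{1/4}\}$ in Theorem 2.

(b) Take $\nu=2$ and the covering of Lemma 1(a), so that $\kappa/n\le8/b$. If $K\ge3M$, then $b=\min\{d,\lfloor\log_3(K/M)\rfloor\}$ gives $B\le97/(bM)$. Otherwise $b=1$ gives $B\le290/K$. For the upper bound, take $\varepsilon=1/4$ and use $\psi(x)\le\min\{1,2\ln x/d\}$.

(c) Take $\nu=d$ and the covering of Lemma 1(b) with $x=K/(Md^5)$. The first two terms of (5) are then negligible, so $1/B\ge(1-o(1))nM\psi(x)$. As a function of $\ln x$, $\psi$ is concave, increasing and zero at the origin. Hence $\psi(x)$ and $\psi(x_0)$ are both $(1+o(1))\psi(K/M)$. The hypotheses also give $\Lambda=o(nM\psi(K/M))$. Apply Theorem 2 with $\varepsilon\to0$ slowly. ∎

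**Remark 2.** At the uplink bandwidth of [1], and for $K\rho\ge1$, its dependence $H^2(1/K+1/M)$ improves to order $\sigma^2/(M\min\{d,\ln(1+K/M)\})$. The $1/M$ term of [1] is not slack in the analysis. For independent centered gradients of variance $\sigma^2$, the real part of its noiseless projection misses their average by $(K+1)\sigma^2/(2KM)$ in mean square.

**Remark 3.** The results have the following limits.

- They identify the leading term in $T$. The constant $C$ grows with the codebook and has not been optimized.
- Approaching the ceiling with our design takes exponentially many clients in $d$. Corollary 3(c) shows that this is unavoidable for large arrays.
- For moderate $K$, the additive terms in Corollary 3(b) can dominate, and we do not determine $K^\star$ there. Some additive term is to be expected in a bound valid at every SNR, since fewer than $n$ clients can be decoded separately.
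- The converse does not cover clients with memory or uplink CSI.

## VI. Conclusions

The saturation of random orthogonalization at order $M$ comes from the design. For stateless clients without uplink CSI, the ceiling is essentially $nM$. Sampled energy aggregation approaches it at any fixed uplink SNR with a linearly growing downlink SNR, and additional power cannot raise it by more than the factor in Corollary 3(a). The optimal speedup for small arrays and moderate client populations remains open.

## Appendix A: Preliminaries

We use two published results.

**Matrix Laplace bound** [21, Corollary 3.3 and Lemma 4.3, applied to each summand in turn]. For Hermitian $D\times D$ matrices $B_j$ and independent standard real Gaussians $\zeta_j$,
$$\mathbb E\operatorname{tr}\exp\Big(\sum_j\zeta_jB_j-\frac12\sum_jB_j^2\Big)\le D. \tag{6}$$

**Van Trees inequality** [17]. Let $\theta\in\mathbb R^d$ have a smooth, compactly supported prior with Fisher information trace $J_0<\infty$. Let the data follow a regular model whose Fisher information trace is at most $\bar J$. For smooth $u:\mathbb R^d\to\mathbb R^d$, every estimator $\hat u$ satisfies
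$$\mathbb E\|\hat u-u(\theta)\|^2\ge\frac{(\mathbb E\operatorname{div}u(\theta))^2}{\bar J+J_0}. \tag{7}$$

We also use the volumetric fact that the unit sphere of $\mathbb R^b$ has an $\eta$-net of at most $(1+2/\eta)^b$ points.

## Appendix B: Lemmas

**Lemma 1.** *(a) There is a $\frac12$-covering of $\mathbb R^b$ with $q\le3^b$. (b) For $d\ge2$ and $x\ge3$, there is a $\tau$-covering of $\mathbb R^d$ with $q\le3d^3x$ and $\tau=(1-d^{-1/2})\sqrt{\psi(x)}$.*

*Proof.* For (a), take a $1$-net.

For (b), let $\tau_0=\sqrt{\psi(x)}$, which is at least $d^{-1/2}$. The cap $\{v:\langle u,v\rangle\ge\tau_0\}$ projects onto a $(d-1)$-dimensional ball of radius $x^{-1/d}$. The sphere's area is at most $2d$ times the volume of the unit $(d-1)$-ball. So the cap has normalized measure at least $1/(2dx)$.

Draw $q=\lceil2d^2x\ln(3d)\rceil\le3d^3x$ uniform unit vectors. A fixed cap is missed with probability less than $(3d)^{-d}$. Thus some outcome meets the cap around every point of a $1/d$-net. That outcome is a $(\tau_0-1/d)$-covering, and $\tau_0-1/d\ge\tau$. ∎

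**Lemma 2.** *Fix the state of the BS at the start of a round. Let $z^\circ,\hat g^\circ$ be the outputs that would result if every client used the correct list. Put $p=\mathbb Ee(g_k)$, and suppose $\mathbb E\|g_k\|^2\le s^2$ and $\alpha\le\sqrt\kappa\,s$. Then, with $C$ as in Theorem 1,*
$$\mathbb Ez^\circ=p,\qquad \mathbb E\hat g^\circ=\mathbb Eg_k,\qquad \operatorname{Var}\hat g^\circ\le s^2B+C\|c-p\| .$$

*Proof.* Let $\bar e=\frac1K\sum_ke(g_k)$ and $\|u\|_\pi^2=\sum_au_a^2/\pi_a$. The gradients are independent of the list, because $\hat w_k$ does not depend on it. Given both, $U_i$ has mean $\bar e_{a_i}/\pi_{a_i}$. This proves the two mean formulas. The variance splits into three orthogonal parts.

*Client sampling.* Sampling without replacement has no larger variance than sampling with replacement. So the mean of the $g_k$ has variance at most $s^2/K$. For the same reason, (2) and $\pi_a\ge1/(\nu Q)$ give
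$$\mathbb E\|\bar e-p\|_\pi^2\le\nu q\kappa s^2/K. \tag{8}$$

*Slot sampling.* This part is at most
$$\frac1n\mathbb E\|\bar e-c\|_\pi^2\le\frac{\nu q\kappa s^2}{nK}+C\|c-p\|^2 .$$

*Channel.* Given the inputs, $\operatorname{Cov}(|y_{mi}|^2,|y_{ml}|^2)=|\Sigma_{il}|^2$, and the means do not depend on the phases. Put $\beta=\alpha/(K\rho)$. Averaging over the phases gives, for $i\ne l$,
$$\operatorname{Var}U_i=\frac1M\Big(\frac{\bar e_{a_i}}{\pi_{a_i}}+\beta\Big)^2,\qquad \operatorname{Cov}(U_i,U_l)=\frac1{K^2M}\sum_k\frac{e_{a_i}(g_k)e_{a_l}(g_k)}{\pi_{a_i}\pi_{a_l}} .$$
Multiply by $\langle v_{a_i},v_{a_l}\rangle/n^2$, sum, and average over the list and the gradients. By (2), the terms with $i\ne l$ contribute at most $s^2/(KM)$. The diagonal terms contribute at most
$$\frac1{nM}\Big(\|p\|_\pi^2+\mathbb E\|\bar e-p\|_\pi^2+2\beta\|p\|_1+\beta^2\Big).$$

Step U1 gives $\|c\|_\pi^2\le\frac\nu{\nu-1}\|c\|_1^2$. Since $c,p\in[0,\bar c]^Q$, it follows that $\|p\|_\pi^2\le\frac\nu{\nu-1}\|p\|_1^2+C\|c-p\|$. Now use (8), $\|p\|_1\le\sqrt\kappa s$ and $\beta\le\sqrt\kappa s/(K\rho)$, and add the three parts. ∎

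**Lemma 3.** *Let $s$ be admissible and let $A_1,\dots,A_d$ be fixed Hermitian $D\times D$ matrices. Fix $x\ge1$ and $t>0$. With probability at least $1-6\sqrt d\,D/x$,*
$$2\sum_js_jA_j\preceq t\sum_jA_j^2+\frac{\psi(x)}tI .$$

*Proof.* Replacing $A_j$ by $tA_j$, we may take $t=1$. Let $\Phi(u)=\sum_j(u_jI-A_j)^2$. For $\beta>0$, substitute $\zeta=\sqrt{2\beta}\,u$ and $B_j=\sqrt{2\beta}A_j$ in (6) to get
$$\int_{\mathbb R^d}\operatorname{tr}e^{-\beta\Phi(u)}\,du\le D(\pi/\beta)^{d/2}.$$
Take $a=x^{-1/d}$ and $\beta=d/(2a^2)$. The set where $\lambda_{\min}(\Phi(u))\le a^2$ then has volume at most $D(2\pi e/d)^{d/2}/x$.

By Stirling's formula, $(2\pi e/d)^{d/2}$ is at most $3\sqrt d$ times the volume of the unit ball. So $s$ lies in this set with probability at most $6\sqrt dD/x$. Outside it, $\Phi(s)\succeq a^2I$. Expand $\Phi(s)$ and use $\|s\|\le1$. ∎

**Lemma 4.** *Fix the inputs in (1). Put $\Sigma_{-k}=\Sigma-x_kx_k^H$, $u_k=\Sigma^{-1/2}x_k$, $P_{kl}=u_k^Hu_l$ and $\ell_k=P_{kk}<1$. Let $L_k$ be the density of $Y$ under $\Sigma_{-k}$ divided by its density under $\Sigma$. Then, under $\Sigma$,*
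$$\mathbb E[(1-L_k)(1-L_l)]=(1-|P_{kl}|^2)^{-M}-1=\sum_{r\ge1}\binom{M+r-1}{r}|P_{kl}|^{2r}.$$

*Proof.* After whitening, one antenna observes $y\sim\mathcal{CN}(0,I)$. Its likelihood ratio is $(1-\ell_k)^{-1}\exp(-|u_k^Hy|^2/(1-\ell_k))$. The product of two such ratios has mean
$$\Big[(1-\ell_k)(1-\ell_l)\det\Big(I+\frac{u_ku_k^H}{1-\ell_k}+\frac{u_lu_l^H}{1-\ell_l}\Big)\Big]^{-1}=\frac1{1-|P_{kl}|^2},$$
including when $k=l$. The antennas are independent and $\mathbb EL_k=1$. ∎

## Appendix C: Proof of Theorem 1

Write $\epsilon_j=\lambda^{-1/2}/j$ and $\Delta_j=\mathbb E\|w_j-w^*\|^2$. Let $\mathbb E'$ denote expectation given everything before the current round of epoch $j$. The constant $C$ may change from line to line. In steps 1–3 we use only $\alpha\le\nu Q\bar c$ to bound errors, so $C$ does not depend on $C_0$ there.

**1) Downlink errors.** Since $\mathbb E|\gamma_k|^{-1}=\sqrt{\pi M}$, the equalized noise has expected norm at most $C\epsilon_j$. Hence $\mathbb E'\|\hat w_k-w_j\|\le C\epsilon_j$. The equalized noise has infinite variance, but the projection gives $\|\hat w_k-w_j\|\le2R$, so $\mathbb E'\|\hat w_k-w_j\|^2\le C\epsilon_j$. Assumption 2 then yields
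$$(\mathbb E'\|g_k\|^2)^{1/2}\le\sigma+C(\|w_j-w^*\|+\epsilon_j). \tag{9}$$

By Markov's inequality, some client decodes a wrong list with probability at most $C\epsilon_j$. Outside this event, $z=z^\circ$.

Now condition also on the list and on all downlink gains and noises. The client identities remain uniform, so $g_k$ has second moment at most $(\sigma+2LR)^2$. Whichever list is decoded,
$$\alpha|x_{ki}|^2\le\nu Q\sqrt\kappa\,\|g_k\|. \tag{10}$$
Thus $z$ and $z^\circ$ have conditional second moments at most $C$. Lemma 2 and the smoothness of $f$ now give
$$\|\mathbb E'z-p\|+\|\mathbb E'\hat g-\nabla f(w_j)\|\le C\epsilon_j,\qquad \mathbb E'\|\hat g\|^2\le\mathbb E'\|\hat g^\circ\|^2+C\epsilon_j. \tag{11}$$

**2) A first rate.** Let $V_j\le C$ be the expected conditional variance of $\hat g$, averaged over epoch $j$. By (11), $G_j$ is the sum of $\nabla f(w_j)$, a term of norm at most $C\epsilon_j$, and an average of martingale differences with second moment $V_j/j$. Strong convexity and nonexpansiveness of the projection give
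$$\Delta_{j+1}\le\Big(1-\frac4{j+1}\Big)\Delta_j+C\eta_j\epsilon_j\sqrt{\Delta_j}+\eta_j^2\Big(\sqrt{V_j/j}+L\sqrt{\Delta_j}+C\epsilon_j\Big)^2. \tag{12}$$
By Young's inequality, for all $j$ beyond a constant,
$$\Delta_{j+1}\le\Big(1-\frac3{j+1}\Big)\Delta_j+\frac C{j^3}.$$
Multiply by $(j+1)j(j-1)$ and telescope. Since $\Delta_j\le4R^2$ always, we get $\Delta_j\le C/j^2$ for all $j$.

**3) Power constraint.** By (10), $\alpha\mathbb E|x_{ki}|^2\le\nu Q\bar c$. With the correct list, $\alpha|x_{ki}|^2$ has conditional mean $\|p\|_1$. List errors add at most $C\epsilon_j$. By (2), (9) and step 2,
$$\alpha\,\mathbb E|x_{ki}|^2\le\sqrt\kappa\,\sigma+C/j .$$
Define $C_0$ to be this last constant $C$. The definition of $\alpha$ then gives $\mathbb E|x_{ki}|^2\le1$.

**4) The leading constant.** The vector $p$ is the same in every round of an epoch, because the model and the downlink SNR are fixed. Clipping does not increase the distance to $p$. By (11) and orthogonality of martingale differences, round $i\le j$ of the epoch has
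$$\mathbb E\|c-p\|^2\le C/i+C\epsilon_j^2\le C/i .$$

Apply Lemma 2 with $s=\sigma+C(\|w_j-w^*\|+1/j)$. Also note that $\|\mathbb E'\hat g^\circ\|\le L\|w_j-w^*\|+C\epsilon_j$. Together with (11) and step 2, this gives $V_j\le\sigma^2B+Cj^{-1/2}$. Substituting into (12),
$$\Delta_{j+1}\le\frac{j-3}{j+1}\Delta_j+\frac1{j^3}\Big[\frac{4\sigma^2B}{\mu^2}+C\lambda^{-1/2}+Cj^{-1/2}\Big].$$

Multiply by $(j+1)j(j-1)(j-2)\le j^4$ and sum over $3\le j\le J$. With $T_J=J(J+1)/2$,
$$(J+1)J(J-1)(J-2)\,\Delta_{J+1}\le\Big[\frac{4\sigma^2B}{\mu^2}+C\lambda^{-1/2}\Big]T_J+CJ^{3/2}.$$
The factor on the left is $4T_J^2(1-\mathcal O(1/J))$. If exactly $J$ epochs are complete after $T$ rounds, then $T_J\le T\le T_J+J$. This proves the distance bound, with the cases $J<3$ absorbed into $C$. The bound on $f$ follows from smoothness. ∎

## Appendix D: Proof of Proposition 1

### Part (a)

Write $[\![Z]\!]=(\mathbb E\|\mathbb E[Z\mid Y]\|^2)^{1/2}$. This seminorm is at most the $L^2$ norm. Put
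$$\delta=\min\{\varepsilon/\sqrt M,\ d/M\},\qquad h=\frac{2n}{\varepsilon\delta}\le\frac{2\Lambda}{\varepsilon^2}.$$
We use the notation of Lemma 4. By (1), $\sum_ku_ku_k^H\preceq I$, so $\sum_k\ell_k\le n$.

**1) Few clients stand out from the interference.** Place each client in a set $\mathcal A$ with probability $\varepsilon$, independently of everything else. Then
$$(1-\varepsilon)[\![S]\!]=\Big[\!\!\Big[\sum_{k\notin\mathcal A}s_k\Big]\!\!\Big]. \tag{13}$$
Let $\Sigma_{\mathcal A}=\rho^{-1}I+\sum_{k\in\mathcal A}x_kx_k^H$. Call $k\notin\mathcal A$ *light* if $x_k^H\Sigma_{\mathcal A}^{-1}x_k\le\delta$, and *heavy* otherwise. Let $\chi_k$ indicate that $k$ is light. Light clients have $\ell_k\le\delta$.

The event $x_k^H\Sigma_{\mathcal A\setminus\{k\}}^{-1}x_k>\delta$ is independent of whether $k\in\mathcal A$. For $k\in\mathcal A$, it implies $x_k^H\Sigma_{\mathcal A}^{-1}x_k>\delta/(1+\delta)$. The latter quantities sum to at most $n$ over $\mathcal A$, so the event holds for at most $2n/\delta$ members of $\mathcal A$. The expected number of heavy clients is therefore at most $\frac{1-\varepsilon}{\varepsilon}\cdot\frac{2n}\delta\le h$.

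**2) Centering.** Condition on $\mathcal A$ and its members' inputs. The other pairs remain independent with their original laws. For $k\notin\mathcal A$, let $p_k$ be the conditional probability of being light. Let $m_k$ be the conditional mean of $s_k$ given that $k$ is light, with $m_k=0$ if $p_k=0$.

An admissible vector has covariance at most $(2/d)I$. Since $p_km_k=\mathbb E[s_k(\chi_k-p_k)]$ under this conditioning, Cauchy–Schwarz gives $p_k\|m_k\|^2\le2(1-p_k)/d$. Thus
$$\mathbb E\sum_k\chi_k\|m_k\|^2\le2h/d. \tag{14}$$
Put $b_k=\chi_k(s_k-m_k)$. For $k\notin\mathcal A$, the vectors $s_k-b_k=(1-\chi_k)s_k+\chi_km_k$ are conditionally independent and centered. Hence
$$\mathbb E\Big\|\sum_{k\notin\mathcal A}(s_k-b_k)\Big\|^2\le3h\le6\Lambda/\varepsilon^2. \tag{15}$$

**3) Change of measure.** For bounded $\varphi$, the mean of $L_k\varphi(Y)$ given all the pairs depends only on $\Sigma_{-k}$. The vector $b_k$ is centered given $\mathcal A$ and the other pairs. So $\mathbb E[b_kL_k\mid Y]=0$, and
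$$\Big[\!\!\Big[\sum_kb_k\Big]\!\!\Big]\le\Big\|\sum_k\chi_ks_k(1-L_k)\Big\|_{L^2}+\Big\|\sum_k\chi_km_k(1-L_k)\Big\|_{L^2}. \tag{16}$$

For light $k$ and $r\ge1$,
$$\sum_l\chi_l|P_{kl}|^{2r}\le\delta^{2r-2}\sum_l|P_{kl}|^2\le\delta^{2r-1}. \tag{17}$$
Also $\binom{M+r-1}r\le M^r$ and $M\delta^2\le\varepsilon^2$. The kernel of Lemma 4, restricted to light clients, therefore has row sums at most $2M\delta$. By (14), the square of the second term in (16) is at most $4M\delta h/d\le8\Lambda/\varepsilon$.

For the first term, let $\phi_k=u_k^{\otimes r}$ and $A_j=\sum_k\chi_ks_{kj}\phi_k\phi_k^H$, and define
$$Z_r=\sum_j\|A_j\|_F^2=\sum_{k,l}\chi_k\chi_l\langle s_k,s_l\rangle|P_{kl}|^{2r}.$$
By Lemma 4, the square of the first term is at most $\sum_rM^r\mathbb EZ_r$.

**4) Bounding $Z_r$.** Put $\omega=\delta^{r-1}$. The terms of $Z_r$ with $k=l$ sum to at most $\omega^2\delta n$.

For $k\notin\mathcal A$, define $\tilde\phi_l=(\Sigma_{-k}^{-1/2}x_l)^{\otimes r}$ and $\tilde A_j=\sum_{l\ne k}\chi_ls_{lj}\tilde\phi_l\tilde\phi_l^H$. Given $\mathcal A$, the matrices $\tilde A_j$ are independent of $s_k$. The identity $\Sigma^{-1}x_k=(1-\ell_k)\Sigma_{-k}^{-1}x_k$ shows that the off-diagonal sum of a light row is
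$$O_k\triangleq\sum_{l\ne k}\chi_l\langle s_k,s_l\rangle|P_{kl}|^{2r}=(1-\ell_k)^{2r}\,\tilde\phi_k^H\Big(\sum_js_{kj}\tilde A_j\Big)\tilde\phi_k .$$

Apply Lemma 3 to the $\tilde A_j$ with $D=n^r$, $x=x_0n^{r-1}$ and $t=(1-\delta)^{r+1}/\omega$. Since $x_0\ge n$, we have $\psi(x)\le\psi(x_0^r)\le r\psi(x_0)$. Call $k$ *bad* if the conclusion of the lemma fails. This has probability at most $6\sqrt d\,n/x_0$. A bad light client still has $O_k\le\omega^2\delta$ by (17).

For the other light clients, note that $(1-\ell_k)^{2r}\|\tilde\phi_k\|^2\le\omega\ell_k$ and
$$(1-\ell_k)^r\tilde A_j\tilde\phi_k=(\Sigma_{-k}^{-1/2}\Sigma^{1/2})^{\otimes r}\big(A_j\phi_k-s_{kj}\ell_k^r\phi_k\big).$$
The tensor power has squared operator norm $(1-\ell_k)^{-r}\le(1-\delta)^{-r}$. Therefore
$$2O_k\le\frac{1-\delta}\omega\sum_j\|A_j\phi_k-s_{kj}\ell_k^r\phi_k\|^2+\frac{r\psi(x_0)\,\omega^2\ell_k}{(1-\delta)^{r+1}}. \tag{18}$$

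For light $k$ we have $\phi_k\phi_k^H\preceq\omega\,u_ku_k^H\otimes I$, so $\sum_k\chi_k\phi_k\phi_k^H\preceq\omega I$. Use this with $\|a-b\|^2\le\|a\|^2/(1-\delta)+\|b\|^2/\delta$ to get
$$\sum_{k,j}\chi_k\|A_j\phi_k-s_{kj}\ell_k^r\phi_k\|^2\le\frac{\omega Z_r}{1-\delta}+\omega^3\delta n .$$
Sum (18), and add the diagonal terms and the bad rows:
$$2Z_r\le Z_r+\omega^2\Big[\frac{rn\psi(x_0)}{(1-\delta)^{r+1}}+3\delta n+2\delta\cdot\#\{\text{bad clients}\}\Big].$$
Since $\delta\le d/M$, the last term in the bracket has mean at most $12\delta K\sqrt d\,n/x_0\le12n/d$. Subtracting $Z_r$ and summing over $r$,
$$\sum_rM^r\mathbb EZ_r\le\frac{nM\psi(x_0)}{(1-\delta-M\delta^2)^2}+2nM\Big(3\delta+\frac{12}d\Big)\le\frac{nM\psi(x_0)}{(1-2\varepsilon)^2}+24\Lambda .$$

**5) Conclusion.** By (13), (15) and (16),
$$(1-\varepsilon)[\![S]\!]\le\frac{\sqrt{nM\psi(x_0)}}{1-2\varepsilon}+\Big(\sqrt{24}+\sqrt{8/\varepsilon}+\frac{\sqrt6}\varepsilon\Big)\sqrt\Lambda .$$
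For $\varepsilon\le1/4$, the last bracket is at most $6/\varepsilon$, and $1/((1-\varepsilon)(1-2\varepsilon))\le1+7\varepsilon$. This proves (a).

### Part (b)

We may assume $\operatorname{Var}F<\infty$. Up to an additive constant, $F_j=\frac1M\sum_my_m^HB_jy_m$ with $B_j$ Hermitian. Define
$$\bar\Sigma=\mathbb E\Sigma,\quad u=\sqrt K\,\bar\Sigma^{-1/2}x_1,\quad A_j=\bar\Sigma^{1/2}B_j\bar\Sigma^{1/2},\quad \zeta_j=u^HA_ju,\quad \beta^2=\sum_j\|A_j\|_F^2 .$$
Then $\mathbb Euu^H\preceq I$, $\|\mathbb E\zeta\|^2\le n\beta^2$ and $\mathbb E\langle F,S\rangle=\mathbb E\langle s_1,\zeta\rangle$.

The matrix $\Sigma$ is a sum of $K$ i.i.d. positive semidefinite matrices $(K\rho)^{-1}I+x_kx_k^H$. Expand $\operatorname{tr}(B_j\Sigma B_j\Sigma)$ and drop the nonnegative terms with equal indices. This gives
$$\operatorname{Var}F=\frac1M\sum_j\mathbb E\operatorname{tr}(B_j\Sigma B_j\Sigma)+\frac{\operatorname{Var}\zeta}K\ge\frac{K-1}{KM}\beta^2+\frac{\operatorname{Var}\zeta}K .$$
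In particular, $\beta^2\le\frac{KM}{K-1}\operatorname{Var}F$ and $\mathbb E\|\zeta\|^2\le(K+2nM)\operatorname{Var}F$.

The case $\beta=0$ is trivial. Otherwise apply Lemma 3 with $x=x_0$ and $t=\sqrt{n\psi(x_0)}/\beta$. The event on which it holds contributes at most $\beta\sqrt{n\psi(x_0)}$ to $\mathbb E\langle s_1,\zeta\rangle$. By Cauchy–Schwarz, the complement contributes at most
$$\Big(\frac{6\sqrt d\,n}{x_0}(K+2nM)\operatorname{Var}F\Big)^{1/2}\le\frac4d\sqrt{nM\operatorname{Var}F}.$$
Add the two contributions, and repeat the argument for $-F$. ∎

## Appendix E: Proof of Theorem 2

Give all clients the family (3) with $\|\theta\|\le\theta_0$. Let $m(\theta)=\mathbb E_\theta\xi$ and $v(\theta)=\operatorname{Var}_\theta\xi$. The Jacobian of $m$ is the covariance matrix of $\xi$. Hence $\|m(\theta)\|\le\theta_0$ and $\operatorname{div}m=v$. As $\theta_0\to0$, $v(\theta)\to d/(d+2)$ uniformly.

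Take $\sigma'^2=\sigma^2/\sup_\theta v(\theta)$. The losses are $f_k(w)=\frac\mu2\|w-w^*(\theta)\|^2$, with $w^*(\theta)=\sigma'm(\theta)/\mu$. For small $\theta_0$ they satisfy Assumptions 1 and 2.

The score of one sample is $\xi-m(\theta)$. Divided by $1+\theta_0$, it lies in the unit ball and has density at most $e^{2\theta_0}(1+\theta_0)^d$ times the uniform density. It is therefore admissible for small $\theta_0$.

Let $\mathcal F_t$ be generated by $Y_1,\dots,Y_t$ and all randomness of the BS, the client selections and the downlinks. Reveal $\mathcal F_{t-1}$ to the clients in round $t$, which includes anything a downlink could carry. Let $S_t$ be the sum of the $K$ sample scores in that round.

Since clients are stateless, later observations are independent of the samples of round $t$ given $\mathcal F_t$. The score of the whole transcript is therefore
$$\sum_{t\le T}\mathbb E[S_t\mid\mathcal F_T]=\sum_{t\le T}\mathbb E[S_t\mid\mathcal F_t].$$
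The summands on the right are martingale differences. Given $\mathcal F_{t-1}$, the clients' score–input pairs are independent, so Proposition 1(a) applies. Also, conditioning cannot increase the second moment $Kv(\theta)$ of $S_t$. The Fisher information trace is thus at most
$$\bar J=T\min\Big\{K\sup_\theta v(\theta),\ (1+\theta_0)^2J_\varepsilon\Big\}.$$

The model is regular, because the transcript arises from finitely many samples of a compactly supported exponential family through a kernel that does not depend on $\theta$. Apply (7) with $u=w^*$ and a fixed smooth prior on $\|\theta\|\le\theta_0$ with $J_0<\infty$. Every protocol satisfies
$$\sup_\theta\mathbb E_\theta\|w^{(T)}-w^*(\theta)\|^2\ge\frac{\sigma'^2\inf_\theta v(\theta)^2}{\mu^2(\bar J+J_0)} .$$
Multiply by $T$, let $T\to\infty$, and then let $\theta_0\to0$. The right side tends to $\sigma^2/(\mu^2\min\{K,(1+2/d)J_\varepsilon\})$. ∎

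## References

[1] X. Wei, C. Shen, J. Yang, and H. V. Poor, "Random orthogonalization for federated learning in massive MIMO systems," arXiv:2210.09881, 2022; *IEEE Trans. Wireless Commun.*, vol. 23, no. 3, 2024.

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] G. Zhu, Y. Wang, and K. Huang, "Broadband analog aggregation for low-latency federated edge learning," *IEEE Trans. Wireless Commun.*, vol. 19, no. 1, 2020.

[4] M. M. Amiri, T. M. Duman, D. Gündüz, S. R. Kulkarni, and H. V. Poor, "Blind federated edge learning," *IEEE Trans. Wireless Commun.*, vol. 20, no. 8, 2021.

[5] A. M. Elshazly and A. Arafa, "Age-aware edge-blind federated learning via over-the-air aggregation," arXiv:2602.02469, 2026.

[6] L. Qiao, Z. Gao, M. B. Mashhadi, and D. Gündüz, "Massive digital over-the-air computation for communication-efficient federated edge learning," arXiv:2405.15969, 2024.

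[7] M. Goldenbaum and S. Stańczak, "Robust analog function computation via wireless multiple-access channels," *IEEE Trans. Commun.*, vol. 61, no. 9, 2013.

[8] N. Michelusi, "Non-coherent over-the-air decentralized gradient descent," arXiv:2211.10777, 2022.

[9] M. Dahl, Z. Chen, and E. G. Larsson, "A unified framework for unbiased non-coherent over-the-air computation," arXiv:2605.28453, 2026.

[10] H. Wen, N. Michelusi, O. Simeone, Y. Yang, and H. Xing, "Non-coherent over-the-air federated learning: Protocol, convergence, and device scheduling," arXiv:2609.08312, 2026.

[11] V. Gandikota, D. Kane, R. K. Maity, and A. Mazumdar, "vqSGD: Vector quantized stochastic gradient descent," *IEEE Trans. Inf. Theory*, vol. 68, no. 7, 2022.

[12] F. Hanzely, K. Mishchenko, and P. Richtárik, "SEGA: Variance reduction via gradient sketching," in *Proc. NeurIPS*, 2018.

[13] A. Anandkumar, L. Tong, and A. Swami, "Distributed estimation via random access," *IEEE Trans. Inf. Theory*, vol. 54, no. 7, 2008.

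[14] X. Wei and C. Shen, "Federated learning over noisy channels: Convergence analysis and design examples," arXiv:2101.02198, 2021.

[15] A. Upadhyay and A. Hashemi, "Improved convergence analysis and SNR control strategies for federated learning in the presence of noise," arXiv:2307.07406, 2023.

[16] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," arXiv:1902.02890, 2019.

[17] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[18] C.-Z. Lee, L. P. Barnes, and A. Özgür, "Over-the-air statistical estimation," arXiv:2103.04014, 2021.

[19] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *Proc. ITCS*, 2015.

[20] Q. Berthet and P. Rigollet, "Optimal detection of sparse principal components in high dimension," *Ann. Statist.*, vol. 41, no. 4, 2013.

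[21] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[22] A. Ben-Aroya, O. Regev, and R. de Wolf, "A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs," in *Proc. FOCS*, 2008.
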